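# When Wedges Met Tokens: Optimal Communication for Finding High Similarity Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Given two collections of at most $n$ non-negative unit vectors, we wish to list all pairs whose inner product is at least a small threshold $\tau$. The WHIMP algorithm of Sharma, Seshadhri and Goel does this in three distributed rounds. Its communication bound charges each hash once, although the hash is delivered along every edge of the input graph. Its computation is linear in the sum of all similarities.

We give a three-round algorithm, TIMP, that improves both bounds. Under WHIMP's accounting, its communication is linear in the input plus the output, with no factor of $1/\tau$ or $\log n$. When every copy of a message is charged, the additional cost for a vector with $q$ non-zeros is $O(\min\{q,\tau^{-2}\log n\}^2)$ words. We prove that this quadratic cost is necessary, up to logarithmic factors, for every constant-round algorithm in the model, provided $n$ is at least a suitable power of $1/\tau$. So the worst-case overhead per vector is $\tilde\Theta(\tau^{-4})$. The computation of TIMP never exceeds WHIMP's bound. It is also bounded in terms of higher moments of the similarities, which for fixed $\tau$ makes its dependence on their sum sublinear.

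## 1. Introduction

Recommendation systems often represent a user by a sparse non-negative vector and look for all pairs of users with large cosine similarity. Sharma, Seshadhri and Goel [1] stressed two features of this task on large networks: useful thresholds are small, and the scarce resource is communication. Their algorithm WHIMP draws candidate pairs by wedge sampling [2] and discards poor candidates locally with SimHash [3]. We improve its guarantees and determine how much communication the task requires in its model.

### 1.1 Problem Statement

**Problem 1.1.** Let $A\in\mathbb R_{\ge0}^{d\times m}$ and $B\in\mathbb R_{\ge0}^{d\times n}$ have columns of Euclidean norm at most $1$, and let $\tau\in(0,1]$. Output every pair $(a,b)$ with $(A^TB)_{a,b}\ge\tau$, and no pair with $(A^TB)_{a,b}<\tau/4$.

Assume $m\le n$. Write $\mathrm{nnz}=\mathrm{nnz}(A)+\mathrm{nnz}(B)$, and let $W=\|A^TB\|_1$ be the sum of all similarities. Let $[M]_{\ge x}$ be the matrix $M$ with its entries below $x$ set to zero. Theorem 4.1 of [1] states that WHIMP solves the problem with probability $1-1/n^2$, with

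$$\text{computation}\quad O\big(\tau^{-1}W\log n+\tau^{-2}\,\mathrm{nnz}\log n\big),\tag{1}$$

$$\text{communication}\quad O\big(\tau^{-1}\log n\,\|[A^TB]_{\ge\tau/4}\|_1+\mathrm{nnz}+\tau^{-2}(m+n)\log n\big).\tag{2}$$

### 1.2 Challenges

**Copies of sketches.** Bound (2) counts each hash once. WHIMP delivers the hash of a column to every row in its support, which takes $\Theta(\tau^{-2}\,\mathrm{nnz}\log n)$ bits. The experiments in [1] count these copies and find that they make up about half of the shuffle. To avoid this cost, a column must contact few rows and still meet every similar column at one of them.

**Small entries.** Most of $W$ may come from entries far below $\tau$. WHIMP does not emit these pairs, but it pays to generate them.

### 1.3 Why previous approaches fall short

**Sampling.** Distributed wedge sampling [4] shuffles all its candidates. The coordinated sketches of Daliri et al. [5] sample coordinates by squared magnitude, as ours do. They estimate the inner product of a given pair, and do not find the pairs. Turning weights into random sets is standard for weighted Jaccard similarity [6], including by Poisson points [7]. We need a version for inner products.

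**Locality sensitive methods.** The joins in [8, 9] use an all-to-all network and aim at balanced load. In general they replicate each vector polynomially many times. Chosen Path [10] and CPSJoin [11] are sequential, and CPSJoin has a running time in terms of moments of the similarities, for measures that admit an LSH. Our local search and its branching-process analysis are taken from these two papers. Sparse recovery methods for matrix products [12, 13] are also sequential, and their error depends on the mass of the small entries.

**Lower bounds.** Our hard instances resemble distributed triangle detection, where two-party reductions are known to fail. Assadi and Sundaresan [14] proved the first multi-round lower bound for that problem. A recent paper [15] obtains a nearly logarithmic round bound by studying executions on a regular tree with a pinning lemma. Pinning goes back to [16, 17]. We also use trees and pinning, and claim neither idea as new. Those results bound rounds at a given bandwidth. Here we need the right order of the total number of bits, with no bandwidth limit.

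### 1.4 Results

**Algorithm.** TIMP (Tokens In Matrix Product) reduces (2) to input plus output, and emits each pair once. With all copies charged, it adds only $O(\tau^{-4}n\log^2n)$ words, however dense the input is. It also improves both terms of (1). See Theorem 4.1 and Corollary 4.2.

**Lower bound.** With all copies charged, constant-round algorithms need $\Omega(\tau^{-4}n)$ bits, even when the output is empty (Theorem 4.3). In particular, no such algorithm achieves (2) under this accounting.

Our results are theoretical, and we report no experiments.

## 2. Problem Formulation

We use $a$ for columns of $A$, $b$ for columns of $B$, $v$ for either, and $r$ for rows. Column $v$ has entries $v_r$ and $d_v$ non-zeros. Put $\sigma_{ab}=(A^TB)_{a,b}$. Logarithms are binary, $n$ exceeds a constant, and $\tilde O$ hides powers of $\log n$.

**The computational model.** We use the model of [1]. The tripartite graph $G_{A,B}$ joins column $v$ to row $r$ when $v_r\ne0$. Each vertex is a processor, and messages travel along edges in synchronous rounds. Any processor may emit pairs. As in [1], all processors can evaluate a common random function. An index or a real number occupies one word. Arithmetic, random draws and dictionary operations have unit cost.

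**Accounting.** *Per-copy* communication counts every word sent on every edge, plus the emitted pairs. *Single-copy* communication, as in (2), counts a sketch once regardless of how many rows receive it.

Bound (1) treats a comparison of two sketches as one operation, and we do the same. A WHIMP comparison reads $\Theta(\tau^{-2}\log n)$ bits. Ours takes $O(\tau^{-1}\log n)$ dictionary lookups.

## 3. High Level Description

The product $a_rb_r$ is the area of the rectangle $[0,a_r]\times[0,b_r]$. Scatter random points $(x,y)$, called *tokens*, in a separate quadrant for each row. Let $a$ take the tokens with $x\le a_r$, and let $b$ take those with $y\le b_r$. The number of shared tokens then estimates $\sigma_{ab}$.

Each column would take infinitely many tokens, so we discard two thin cones along the axes. This changes every similarity by a small fraction of $\tau$, and leaves $O(\tau^{-2}\log n)$ tokens per column.

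The tokens of a column serve as its sketch, and also determine which rows receive that sketch. Two similar columns meet at every row where they share a token. Each such row sees their entire intersection, so the row of the first shared token can emit the pair while the others stay silent. What remains at each row is a set intersection problem, which needs no further communication.

For the lower bound, consider rows of very high degree. Unless it sends many bits, such a row behaves as if it held independent conversations with its neighbors. A column with $q$ rows must then tell each of them about the others, which takes $\Omega(q)$ bits per edge.

## 4. The significance of the main theorem

**Theorem 4.1.** Fix $\varepsilon\in(0,1/2]$; hidden constants may depend on it. TIMP uses three rounds and a sketch parameter $K=\Theta(\tau^{-2}\log n)$. Let $S$ be its output. With probability at least $1-1/n^2$:

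- **[Recall]** If $\sigma_{ab}\ge\tau$, then $(a,b)\in S$.
- **[Precision]** If $(a,b)\in S$, then $\sigma_{ab}\ge(1-\varepsilon)\tau$. No pair is emitted twice.
- **[Computation]** The cost is $O\big(\mathrm{nnz}+K\sum_v\min\{d_v,K\}\big)$, plus a *search cost* of $O(\tau^{-1}W\log n)$.
- **[Communication]** The single-copy cost is $O(\mathrm{nnz}+|S|)$. The per-copy cost is
$$O\Big(\mathrm{nnz}+\sum_v\min\{d_v,K\}^2+|S|\Big).$$

Moreover, let $\kappa=16/(\varepsilon\tau^2)$. For every integer $2\le k\le\log n$, the expected search cost is
$$\tilde O\Big(\kappa^kn+\sum_{a,b}\Big(\frac{\sigma_{ab}}{(1-\varepsilon)\tau}\Big)^k\Big).\tag{3}$$
The algorithm is not given $k$.

We have $|S|\le2\tau^{-1}\|[A^TB]_{\ge\tau/4}\|_1$ and $\sum_v\min\{d_v,K\}\le\min\{\mathrm{nnz},2Kn\}$. So, under the conventions of [1], our bounds are at most (1) and (2) on every input. Bound (3) also removes the linear dependence on $W$.

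**Corollary 4.2.** Let $N=n+\mathrm{nnz}([A^TB]_{\ge\tau/4})$ and $\rho=\log\kappa/\log(2\kappa)<1$. The expected computation of TIMP is
$$O(\mathrm{nnz})+\tilde O\big(\tau^{-4}(N+N^{1-\rho}W^\rho)\big).$$

In the per-copy bound, only the middle term exceeds the size of the input and output. It cannot be removed. For an integer $5\le q\le5/\tau^2$, let $\mathcal I(n,q)$ be the set of instances with $m=d=n$ in which

- each column of $A$ has at most $5$ non-zeros, all equal to $1/\sqrt5$, and
- each column of $B$ has at most $q$ non-zeros, all equal to $\tau/\sqrt5$.

Then $\sigma_{ab}$ is $\tau/5$ times the number of rows shared by $a$ and $b$. Call an instance *null* if no pair $(a,b)$ shares two rows. Its only correct output is empty.

**Theorem 4.3.** There are absolute constants $c,\delta>0$ with the following property. Let $R\ge1$ and
$$c\log n\le q\le\min\{5/\tau^2,\ n^{1/(cR^2)}\}.$$
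Suppose an $R$-round algorithm solves Problem 1.1 with probability at least $1-\delta$ on every instance of $\mathcal I(n,q)$. Then on some null instance it sends more than $\delta nq^2$ bits in expectation, counted per copy.

This holds with shared randomness and unlimited local computation, and even if each processor initially knows its incident entries and the indices of its neighbors.

TIMP sends $O(nq^2)$ words along edges on these instances, so it is optimal there up to the word length. Taking $q=\lfloor5/\tau^2\rfloor$ gives $\Omega(\tau^{-4}n)$ bits, whereas (2) evaluates to $O(\tau^{-2}n\log n)$. The lower bound extends to columns of norm exactly $1$: give each column a private row, which its own processor simulates.

The lower bound concerns communication along edges in the stated range of parameters. We make no claim about all-to-all networks, or about the optimality of our computation cost. Also, our sketches consist of words and WHIMP's consist of bits. Measured in bits, our per-copy sketch cost can be larger than WHIMP's by a factor $O(\log n)$, for columns with between about $\tau^{-2}$ and $\tau^{-2}\log^2n$ non-zeros.

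## 5. The TIMP algorithm

For a sufficiently large constant $c_0$, set
$$\gamma=\frac{\varepsilon\tau}8,\quad s=\frac{c_0\ln n}{\varepsilon^2\tau},\quad K=\frac s\gamma,\quad\theta=(1-\varepsilon/2)s\tau,\quad h=\lceil(1-\varepsilon)s\tau\rceil.$$
Note that $\theta\ge h+\log n$.

**Tokens.** Each row has an independent Poisson process of intensity $s$ on the cone $\{(x,y):x,y>0,\ \gamma\le y/x\le1/\gamma\}$. Its points are the tokens $(r,x,y)$.

The part of the cone with $\min\{x,y\}\le z$ has area $(1/\gamma-1)z^2$. So the tokens of a row can be generated in increasing order of their smaller coordinate. For the $j$th token this coordinate is
$$z_j=\sqrt{\frac{E_1+\dots+E_j}{s(1/\gamma-1)}},$$
where the $E_i$ are independent standard exponentials. The larger coordinate is uniform in $[z_j,z_j/\gamma]$, and a fair coin decides which one is $x$. These draws come from the common random function at $(r,j)$, so all processors generate the same tokens. We name and order tokens by $(r,j)$.

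> **Round 1 (Weight Computation).** Each row $r$ gathers its entries and computes $\|B_{r,*}\|_1$.

> **Round 2 (Token Computation).**
> 1. Each column gathers its entries. Each $a$ also gathers $\|B_{r,*}\|_1$ from its rows and computes $W_a=\sum_ra_r\|B_{r,*}\|_1=\sum_b\sigma_{ab}$. If $W_a=0$, it takes no tokens.
> 2. The other columns compute
> $$T_a=\{(r,x,y):x\le a_r,\ y\ge\gamma\|B_{r,*}\|_1/W_a\},\qquad T_b=\{(r,x,y):y\le b_r\}.$$
> To do so, $v$ scans the tokens of each adjacent row $r$ until $\min\{x,y\}>v_r$.
> 3. The sketch $\mathrm{sk}(v)$ lists $(r,v_r)$ for every row containing a token of $T_v$. For $v=a$ it also lists the corresponding cutoffs $\gamma\|B_{r,*}\|_1/W_a$.

> **Round 3 (Candidate Generation).** Each row $r$ does the following.
> 1. Gather the sketches in which $r$ appears, and regenerate $T_v$ from each.
> 2. For each token $t$ of row $r$ in these sets, form $A_t=\{a:t\in T_a\}$ and $B_t=\{b:t\in T_b\}$.
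> 3. If both are non-empty, run $\mathrm{Search}_k(t)$ for all $1\le k\le\log n$ concurrently. Give every second step to $k=1$, and the other steps to the remaining values in rotation. When one search finishes, stop and emit the set of pairs it accepted.

Write $X_{ab}=|T_a\cap T_b|$. A *comparison* of $(a,b)$ at $t$ accepts the pair if $X_{ab}\ge\theta$ and $t$ is the first token of $T_a\cap T_b$.

$\mathrm{Search}_1(t)$ compares all pairs in $A_t\times B_t$.

For $k\ge2$, $\mathrm{Search}_k(t)$ performs $\lceil10k\ln n\rceil$ independent trials of Chosen Path [10]. In a trial, each sequence $(t,t_2,\dots,t_i)$ of distinct tokens with $2\le i\le k$ has an independent coin. The coin is drawn when first needed and is heads with probability $1/h$. A *path of $v$* is a sequence of distinct tokens of $T_v$, starting at $t$, whose prefixes of length at least two all have heads. The trial grows the paths of each $v\in A_t\cup B_t$ one token at a time. It groups the columns by their paths of length $k$, and compares all pairs $(a,b)$ within each group.

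Below, *with high probability* means with probability $1-O(n^{-7})$.

**Lemma 5.1.** With high probability, every pair with $\sigma_{ab}\ge\tau$ has $X_{ab}\ge\theta$, and every pair with $\sigma_{ab}<(1-\varepsilon)\tau$ has $X_{ab}<\theta$.

*Proof.* We may assume $W_a>0$. The shared tokens in row $r$ are those in the rectangle $[0,a_r]\times[0,b_r]$ with three regions removed: $y<\gamma x$, $x<\gamma y$, and $y<\gamma\|B_{r,*}\|_1/W_a$. The removed areas are at most $\gamma a_r^2/2$, $\gamma b_r^2/2$ and $\gamma a_r\|B_{r,*}\|_1/W_a$. Summed over $r$, they total at most $2\gamma$. Hence $X_{ab}$ is Poisson with mean $\mu_{ab}$, where
$$s(\sigma_{ab}-\varepsilon\tau/4)\le\mu_{ab}\le s\sigma_{ab}.\tag{4}$$
In either case of the lemma, the mean is on the correct side of $\theta$ by at least $\varepsilon s\tau/4$. The Poisson Chernoff bounds give failure probability at most $\exp(-\varepsilon^2s\tau/32)\le n^{-10}$. Take a union bound over pairs. ∎

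**Lemma 5.2.** With high probability, every $\mathrm{sk}(v)$ lists at most $\min\{d_v,2K\}$ rows. It is built in time $O(d_v+K)$ and expanded to $T_v$ in time $O(K)$. Every comparison takes $O(s)$ lookups.

*Proof.* The number of tokens with $\min\{x,y\}\le v_r$, over all rows $r$, is Poisson with mean $s(1/\gamma-1)\|v\|_2^2\le K$. It exceeds $2K$ with probability at most $n^{-10}$. These tokens include $T_v$, and a scan reads only these and one more per row. This proves the claims on size and time.

Define the *head* of $a$ as its tokens with $y\le x$, and the head of $b$ as its tokens with $x<y$. The size of a head is Poisson with mean at most $s\|v\|_2^2/2\le s/2$. So it exceeds $s$ with probability at most $n^{-10}$. Every shared token lies in exactly one of the two heads. Looking up each head in a dictionary of the other column's tokens therefore lists $T_a\cap T_b$. ∎

**Lemma 5.3.** With high probability, $\sum_t|A_t||B_t|\le3sW$.

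*Proof.* The sum equals $\sum_aY_a$, where $Y_a=\sum_{t\in T_a}|B_t|=\sum_bX_{ab}$. Fix $a$ with $W_a>0$. By (4), $\mathbf E Y_a\le sW_a$. For $t=(r,x,y)\in T_a$, the cutoff gives
$$|B_t|=|\{b:b_r\ge y\}|\le\|B_{r,*}\|_1/y\le W_a/\gamma.$$
Thus $\gamma Y_a/W_a$ is the sum, over a Poisson process, of a fixed function with values in $[0,1]$. Its mean is at most $s\gamma$. By the exponential formula for Poisson processes, and since $e^x-1\le(e-1)x$ on $[0,1]$,
$$\mathbf E\exp(\gamma Y_a/W_a)\le\exp((e-1)s\gamma).$$
Markov's inequality gives $\Pr[Y_a\ge3sW_a]\le e^{-s\gamma}\le n^{-10}$. Finally, $\sum_aW_a=W$. ∎

**Lemma 5.4.** Suppose all searches are run to completion. With high probability, for every $k$ and every pair with $X_{ab}\ge\theta$, $\mathrm{Search}_k$ accepts the pair at its first shared token. For $k\ge2$, the expected cost of $\mathrm{Search}_k$, summed over all tokens, is at most (3).

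*Proof.* The case $k=1$ is immediate. Fix the tokens, a value $k\ge2$, and such a pair. Since $\theta\ge h+k$, every sequence of fewer than $k$ shared tokens has at least $h$ extensions by a new shared token. Retain exactly $h$ of them.

In one trial, the retained common paths form a branching process with offspring distribution $\mathrm{Bin}(h,1/h)$. The number of paths of length $k$ has mean $1$ and variance at most $k-1$. By Cauchy–Schwarz it is positive with probability at least $1/k$. So all trials fail with probability at most $n^{-10}$. Take a union bound over pairs and $k$.

For the cost, fix a trial number and sum over starting tokens. Recall that the $i$th factorial moment of a Poisson variable with mean $\mu$ is $\mu^i$. Hence the expected number of attempts to extend a path of $v$ of length $i<k$ is at most
$$K^{i+1}/h^{i-1}=h^2(K/h)^{i+1}\le h^2\kappa^k.$$
By (4), the expected number of comparisons of $(a,b)$ is
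$$\frac{\mu_{ab}^k}{h^{k-1}}\le h\Big(\frac{\sigma_{ab}}{(1-\varepsilon)\tau}\Big)^k.$$
Each attempt takes $O(k)$ operations. Since $h$, $k$ and the number of trials are polylogarithmic, (3) follows. ∎

*Proof of Theorem 4.1.* Assume the events of the four lemmas. Lemmas 5.1 and 5.4 give recall and precision, whichever search finishes first. A pair can be accepted at only one token, so it is emitted at most once.

Rounds 1 and 2 communicate $O(\mathrm{nnz})$ words. By Lemma 5.2, $\mathrm{sk}(v)$ has $O(\min\{d_v,K\})$ words and goes to $O(\min\{d_v,K\})$ rows. This gives both communication bounds.

Each receiving row spends $O(K)$ time expanding and filing a sketch, which gives the first computation term. The search cost at $t$ is at most a constant times the cost of $\mathrm{Search}_1(t)$. It is also at most $O(\log n)$ times the cost of any $\mathrm{Search}_k(t)$. Lemmas 5.3 and 5.4 complete the proof. ∎

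*Proof of Corollary 4.2.* The sizes in Lemma 5.2 have second moments $O(K^2)$, so the expected cost outside the searches is $O(\mathrm{nnz}+K^2n)$. Assume $W>0$ and take $k=\max\{2,\lceil\log_{2\kappa}(W/N)\rceil\}$. This is at most $\log n$ because $W\le n^2$.

In (3), the first term and the entries of value at least $\tau/4$ together contribute at most
$$N\kappa^k\le\kappa^2N\max\{1,(W/N)^\rho\}.$$
Each other entry contributes at most $(2\sigma_{ab}/\tau)2^{-(k-1)}$. These sum to at most $4\tau^{-1}W2^{-k}\le4\tau^{-1}N^{1-\rho}W^\rho$. ∎

## 6. The lower bound

We first show that short messages cannot distinguish two infinite graphs. We then transfer this to finite instances.

An *$A$-edge* joins a row to a column of $A$, and a *$B$-edge* joins a row to a column of $B$. Let $\mathbb T$ be the infinite tree in which $A$-columns have degree $5$, $B$-columns have degree $q\ge5$, and each row has $5\Delta$ $A$-edges and $q\Delta$ $B$-edges. To form $\mathbb Y$, join two columns $a^*,b^*$ to the same five rows $r_1,\dots,r_5$. Then attach disjoint trees so that all degrees are as in $\mathbb T$.

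In an $L$-round *protocol*, vertices have independent random seeds, identically distributed within each of the three vertex types. In each round a vertex sends a symbol from a finite alphabet on each edge, as a function of its seed and earlier messages. The rule depends only on the vertex type, and commutes with permutations of incident edges of the same kind. So the law of an execution is invariant under type-preserving automorphisms. The *transcript* of an edge consists of its messages in both directions.

Fix $\zeta\in(0,1)$, and set $u=\lceil6Lq^2/\zeta\rceil$ and $\Delta=u^{2L}$. We write $\approx$ for total variation distance $O(\sqrt\zeta)$, with an absolute constant. By Pinsker's inequality, Kullback–Leibler divergence $O(\zeta)$ implies $\approx$.

**Proposition 6.1.** Suppose that on $\mathbb T$ the transcript of an $A$-edge has entropy at most $q^2$, and that of a $B$-edge has entropy at most $\zeta q$. Then the law of the transcript of $(r_1,b^*)$ in $\mathbb Y$ is $\approx$ the law of a $B$-edge transcript in $\mathbb T$.

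### 6.1 Rows hold nearly independent conversations

Assume the hypothesis of the proposition, and fix a row $r$ of $\mathbb T$. Choose $\Delta$ disjoint *slots* at $r$, numbered from $0$, each consisting of an $A$-edge and a $B$-edge. Let $V_i$ be the pair of transcripts in slot $i$, and write $V_0=(\alpha,\beta)$. The $V_i$ are exchangeable and have entropy at most $2q^2$. A superscript $t$ restricts a variable to its first $t$ rounds. Put $\eta=\zeta/(3L)$, so that $2q^2\le u\eta$.

**Lemma 6.2.** There are fixed disjoint sets $J_1,\dots,J_L$ of non-zero slots such that, with $Z_t=V^t_{J_t}$ and $Z^t=(Z_1,\dots,Z_t)$, for every $t$,
$$I(\alpha^t;\beta^t\mid Z^t)\le\eta,\qquad I(Z_t;V_0^{t-1}\mid Z^{t-1})\le2\eta.$$

*Proof.* Let $\ell_t=u^{2(L-t)}$, and suppose $J_1,\dots,J_{t-1}$ have been chosen. For a set $J$ of $j$ unused non-zero slots, let
$$f(j)=H(V_0^t\mid Z^{t-1},V_J^t).$$
By exchangeability this depends only on $j$. It is non-increasing and lies in $[0,u\eta]$. So some $j\in\{0,\ell_t,\dots,(u-1)\ell_t\}$ has $f(j)-f(j+\ell_t)\le\eta$. Let $J_t$ consist of $j$ unused non-zero slots. By exchangeability,
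$$I(V_i^t;V_J^t\mid Z^t)\le\eta\tag{5}$$
whenever $i\notin J$, $|J|\le\ell_t$, and $J\cup\{i\}$ avoids $J_1,\dots,J_t$. There are enough slots for this step and those below, since $1+\ell_1+\sum_tu\ell_t\le\Delta$.

Exchanging the $B$-edge of slot $0$ with that of an unused slot preserves the joint law. So (5) gives the first inequality.

The second inequality is trivial for $t=1$. For $t>1$, take $\ell=\ell_{t-1}$ slots outside $J_1,\dots,J_t$. Let $U_1,\dots,U_\ell$ be their transcripts through round $t-1$. Then
$$\begin{aligned}\ell\,I(Z_t;V_0^{t-1}\mid Z^{t-1})&\le\sum_iI(Z_t,U_{<i};U_i\mid Z^{t-1})\\&=\sum_iI(U_{<i};U_i\mid Z^{t-1})+I(Z_t;U_1,\dots,U_\ell\mid Z^{t-1})\\&\le\ell\eta+H(Z_t),\end{aligned}$$
where the last step uses (5) at time $t-1$. Finally, $H(Z_t)\le u\ell_t\cdot u\eta=\ell\eta$. ∎

Let $Z=Z^L$. Call $w=(Z,\alpha,\beta)$ the *record* of $r$. Let $P$ be its law, and let $\nu$ be the law of $Z$. Let $M_t$ and $M'_t$ be the messages that $r$ sends in round $t$ on the $A$-edge and the $B$-edge of slot $0$.

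We use the usual product property of protocols. Deleting finitely many edges splits a graph into components, or *parties*, with independent seeds. A given list of transcripts on the deleted edges occurs exactly when each party, fed its incoming messages from the list, produces its outgoing ones. This follows by induction on rounds. So the probability of the list is a product with one factor per party. The same holds if the list also specifies variables computed inside parties, such as $Z$.

The *party of $r$* is its component after the two edges of slot $0$ are deleted. Denote its factor by $\varphi(w)$. On the support of $P$,
$$\varphi(w)=\prod_tP(Z_t,M_t,M'_t\mid Z^{t-1},\alpha^{t-1},\beta^{t-1}).$$
Indeed, by the product property, the $t$th conditional probability is the ratio of this party's factors for $t$ and $t-1$ rounds.

An *ideal row* is a substitute for this party, with factor
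$$\tilde\varphi(w)=\prod_tP(Z_t\mid Z^{t-1})\,P(M_t\mid Z^t,\alpha^{t-1})\,P(M'_t\mid Z^t,\beta^{t-1}).$$
It draws $Z\sim\nu$ in advance. It then conducts its two conversations separately, with independent coins. Conditional laws on null events are fixed arbitrarily.

**Lemma 6.3.** Take $j$ rows of $\mathbb T$ adjacent to one column, with the edges to that column in their slots $0$. The divergence of the joint law of their records from its law when all $j$ rows are ideal is at most $j\zeta$.

*Proof.* The $j$ parties are disjoint, and the factors of all other parties cancel. So the divergence is $j\,\mathbf E_P\log(\varphi/\tilde\varphi)$. Round $t$ contributes
$$I(Z_t;V_0^{t-1}\mid Z^{t-1})+I(\alpha^{t-1},M_t;\beta^{t-1},M'_t\mid Z^t)-I(\alpha^{t-1};\beta^{t-1}\mid Z^t)$$
to this expectation. By Lemma 6.2 and data processing, the contribution is at most $3\eta=\zeta/L$. ∎

### 6.2 A similar pair goes unnoticed

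*Proof of Proposition 6.1.* Write $w_i=(z_i,\alpha_i,\beta_i)$ for the record of the $i$th row under consideration.

**Step 1: one edge says little about four other rows.** Consider the $q$ rows of a $B$-column in $\mathbb T$. If all are ideal, then $z_1,\dots,z_q$ are independent with law $\nu$. So by Lemma 6.3, their true joint law has divergence at most $q\zeta$ from $\nu^q$. The chain rule gives
$$\mathbf E\,\mathrm{KL}\big(\mathrm{Law}(z_2,\dots,z_q\mid z_1,\beta_1)\,\big\|\,\nu^{q-1}\big)\le q\zeta+H(\beta_1)\le2q\zeta.$$
Form $\lfloor(q-1)/4\rfloor\ge q/8$ disjoint groups of four among rows $2,\dots,q$. Divergence from a product measure is at least the sum of the divergences of the groups. By symmetry the groups contribute equally, so each contributes at most $16\zeta$. Therefore, in $\mathbb T$,
$$\mathrm{Law}(z_1,\dots,z_5,\beta_1)\approx\nu^5(z_1,\dots,z_5)\,P(\beta_1\mid z_1).\tag{6}$$

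**Step 2: ideal rows cannot tell the graphs apart.** In $\mathbb Y$, let slot $0$ of $r_i$ consist of its edges to $a^*$ and $b^*$. The party of $r_i$ is then a copy of a row party of $\mathbb T$. Let $Q$ be the law of $(w_1,\dots,w_5)$ in $\mathbb Y$, and let $\tilde Q$ be its law when these five rows are ideal. Put $z=(z_1,\dots,z_5)$.

An ideal row's conversation on one edge ignores its other edge. So under $\tilde Q$, the pair $(z,\beta_1)$ has exactly the law it has in $\mathbb T$ when five rows of a $B$-column are ideal. The same holds for $(z,\alpha_1)$ and the five rows of an $A$-column. By Lemma 6.3 and (6),
$$\tilde Q(z,\beta_1)\approx\nu^5(z)P(\beta_1\mid z_1),\qquad\tilde Q(z_1,\alpha_1)\approx P(z_1,\alpha_1).$$
Under $\tilde Q$, the transcripts $\alpha_1$ and $\beta_1$ are independent given $z$, because they use disjoint seeds and coins. Apply the kernel $\tilde Q(\alpha_1\mid z)$ to the first relation and sum out $z_2,\dots,z_5$. This gives
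$$\tilde Q(w_1)\approx\tilde Q(z_1,\alpha_1)P(\beta_1\mid z_1)\approx P(z_1,\alpha_1)P(\beta_1\mid z_1)\approx P(w_1).\tag{7}$$
The last step uses $I(\alpha;\beta\mid Z)\le\eta$. By symmetry, (7) holds for every $w_i$.

**Step 3: return to real rows.** Let $\lambda=\varphi/\tilde\varphi$, with $\lambda=1$ where $\tilde\varphi=0$. On the support of $\tilde Q$ we have $Q=\tilde Q\prod_i\lambda(w_i)$. Hence
$$\begin{aligned}\|Q-\tilde Q\|_{TV}&=\mathbf E_{\tilde Q}\Big(1-\prod_i\lambda(w_i)\Big)_+\le\sum_{i=1}^5\mathbf E_{\tilde Q}(1-\lambda(w_i))_+\\&\le5\,\mathbf E_P(1-\lambda)_++O(\sqrt\zeta).\end{aligned}$$
The last step uses (7) and $0\le(1-\lambda)_+\le1$.

Let $\tilde P$ be the law of the record of a single ideal row in $\mathbb T$. Then $P=\lambda\tilde P$, so
$$\mathbf E_P(1-\lambda)_+\le\mathbf E_{\tilde P}(1-\lambda)_+=\|P-\tilde P\|_{TV}=O(\sqrt\zeta)$$
by Lemma 6.3. Thus $Q\approx\tilde Q$, and (7) gives $Q(\beta_1)\approx P(\beta_1)$. ∎

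### 6.3 From trees to instances

*Proof of Theorem 4.3.* Choose the constant $\zeta$ so that the distance in Proposition 6.1 is at most $1/2$. Let $\delta=\zeta/100$, and let $c$ be sufficiently large. Suppose an algorithm $\mathcal A$ as in the theorem sends at most $\delta nq^2$ bits in expectation on every null instance.

Set $L=2R+3$. The hypotheses give $R\le\log n\le q/c$, so $\Delta=q^{O(R)}$. Let $F=q^{O(R^2)}$ bound the number of vertices and the number of edges in a ball of radius $2L$ in $\mathbb T$ or $\mathbb Y$. Put $\Lambda=Fq^2$. Since $n\ge q^{cR^2}$, we have
$$2R\Lambda F^2/n\le\delta.\tag{8}$$
Each finite instance below is padded with isolated vertices to have $n$ of each type. Indices are assigned by independent uniformly random permutations.

**A null instance.** We use two classical facts. For $j,g\ge3$ there is a $j$-regular graph of girth at least $g$ with $j^{O(g)}$ vertices [18]. Every regular graph of even degree decomposes into 2-factors [19].

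Take $j=2(5+q)\Delta$ and $g=4L+2$. Orienting the 2-factors gives $(5+q)\Delta$ permutations of the vertex set $U$. Split them into $\Delta$ groups of size $5$, used for $A$, and $\Delta$ groups of size $q$, used for $B$. Let the rows be $U$. For each group and each $x\in U$, create a column adjacent to the rows $\pi(x)$, for $\pi$ in the group.

The resulting graph has the degrees of $\mathbb T$. A cycle in it maps to a closed non-backtracking walk of the same length in the regular graph, so its girth is at least $g$. It has $\Delta|U|=q^{O(R^2)}$ columns of each type. Take enough disjoint copies to have between $n/2$ and $n$ columns of each type. This instance is null, and its non-trivial balls of radius $2L$ are balls of $\mathbb T$.

Because the indices are random, all edges of one kind carry the same expected number of bits. That number is at most $2\delta q$ for a $B$-edge and at most $\delta q^2$ for an $A$-edge. By Markov's inequality, a given ball of radius $2L$ contains a message longer than $\Lambda$ with probability at most $\delta$.

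**A planted instance.** Take the ball of radius $2L$ around $b^*$ in $\mathbb Y$. Here $\sigma_{a^*b^*}=\tau$, so some processor emits a pair with probability at least $1-\delta$. Deleting the edges of $b^*$ gives a null instance, and does not affect processors at distance more than $R+1$ from $b^*$. So with probability at least $1-\delta$, none of those processors emits anything. Hence, with probability at least $1-2\delta$, a processor within distance $R+1$ of $b^*$ emits a pair.

**The protocol.** Each vertex draws an independent uniform index from $[n]$ and sends it to its neighbors in round $1$. It simulates $\mathcal A$ in rounds $2,\dots,R+1$, and sends empty messages afterwards. It also sends empty messages, and emits nothing, if two neighbors of the same type have equal indices or if $\mathcal A$ is undefined on its history.

One rule overrides this behavior. A vertex becomes *alarmed* if it is about to send more than $\Lambda$ bits in a simulated message, if it emits a pair, or if it receives the special symbol $\bot$. From then on it sends $\bot$ on all edges. For each value of the shared randomness, this is a protocol in our sense.

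Consider a ball of radius $2L$. Except with probability $F^2/n$, its vertices of each type draw distinct indices. Conditioned on this, the indices are distributed as in the corresponding finite instance. On that instance, by induction on rounds, every unalarmed vertex has the state prescribed by $\mathcal A$. Together with (8), this gives four bounds.

1. On $\mathbb T$, a $B$-edge carries at most $3\delta q$ simulated bits in expectation.
2. On $\mathbb T$, an $A$-edge carries at most $2\delta q^2$ simulated bits in expectation.
3. On $\mathbb T$, a $B$-column sends $\bot$ in round $L$ with probability at most $3\delta$. This requires an index collision, an overlong message or an erroneous output in its ball.
4. On $\mathbb Y$, $b^*$ fails to send $\bot$ in round $L$ with probability at most $3\delta$. A vertex that would emit under $\mathcal A$ is alarmed by the end of round $R+1$. If it lies within distance $R+1$ of $b^*$, then $b^*$ is alarmed by the end of round $2R+2$.

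By Markov's inequality, we can fix the shared randomness so that all four bounds hold after multiplication by $5$.

Encode each message after round $1$ with two bits per simulated bit, and two bits for an end marker or $\bot$. This code is prefix-free. So the entropy of a $B$-edge transcript is at most
$$30\delta q+2\log n+4L\le\zeta q,$$
and that of an $A$-edge transcript is at most $20\delta q^2+2\log n+4L\le q^2$.

By Proposition 6.1, the transcript of $(r_1,b^*)$ in $\mathbb Y$ is within distance $1/2$ of a $B$-edge transcript in $\mathbb T$. By bounds 3 and 4, their distance is at least $1-30\delta>1/2$. This is a contradiction. ∎
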